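# Rounding Breaks the Invariance of Counterfactual Fairness to Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Braun, Peña and Daoud showed that hidden confounding among the features does not affect counterfactual fairness, provided the protected attribute is exogenous and every structural equation is strictly monotone in its noise. Equations for features recorded to finite precision can only be weakly monotone. We show that the invariance does not extend to this case, even as the precision tends to infinity.

Consider two groups with positive continuous densities that satisfy an irrationality condition, as almost all pairs of Gaussians do, and round the features to a grid. As the grid is refined, the counterfactuals of an unconfounded monotone model converge to the rank-preserving ones. Those of an observationally equivalent monotone model with one confounder converge to an independent redraw of every feature after the first. Moreover, bounded predictors are asymptotically fair, uniformly over all compatible monotone models, only if they asymptotically ignore every feature but the first.

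When only the first feature is ordinal and the others have positive densities, we determine exactly the smallest worst-case unfairness of a bounded predictor with given conditional output distributions. Finally, suppose a continuous feature follows $m$ independent uniform features that are rounded on grids offset by half a level between the groups. The least possible correlation between its factual and counterfactual conditional ranks then tends to $-1+2\cdot4^{-m}$ as the grids are refined.

**Keywords:** Counterfactual Fairness, Hidden Confounding, Rounding, Lower Bounds

## 1. Introduction

A predictor is counterfactually fair if it would give an individual the same output had they belonged to another protected group (Kusner et al., 2017). Since the causal model is unknown, one would like this to hold in every model compatible with the data. Braun et al. (2026a, Theorem 8) showed how to achieve it. If the protected attribute is exogenous and the structural equations are strictly monotone in their noise, every function of the conditional ranks of the features is fair, whatever the hidden confounding among them. They left open how robust this is to approximate violations of the assumptions.

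We study a violation present in nearly every dataset: grades, test scores and incomes take finitely many values. As a toy example, let $X_1$ be a grade recorded in whole points, and suppose that membership of group 1 adds half a point before rounding. Let $X_2$ be a later test score. A school admits the applicants whose score is above the median among those with the same grade and group.

Without confounding, this rule is exactly fair. Now suppose that the grade and the score reflect the same hidden ability. The upper half of a grade level in group 0 would be the lower half of the next level in group 1. Nearly every decision is then reversed in the counterfactual world, and the number of grade levels plays no role.

The example leaves open whether the failure needs a special distribution, whether a better predictor avoids it, and how large it can be. We answer these questions for a binary exogenous protected attribute, allowing arbitrary confounding among the features as Braun et al. (2026a) do.

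1. For positive continuous densities satisfying an irrationality condition, a single confounder makes all rounded features after the first asymptotically independent across the two worlds, given the first (Theorem 5). For these densities we characterize the bounded predictors whose worst-case unfairness vanishes as the grid is refined. Asymptotically they can use only the first feature (Theorem 6).

2. If only the first feature is ordinal and the others have positive densities, we find the exact minimax unfairness among bounded predictors with given conditional output distributions (Theorem 7). For a uniform grade, every classifier with the acceptance rates of the toy example suffers the same reversal in some model (Corollary 8).

3. We find the lowest possible cross-world rank correlation of a continuous feature. After one ordinal feature it has a closed form. After $m$ independent uniform features on half-shifted grids, its fine-grid limit is $-\frac12,-\frac78,-\frac{31}{32},\dots$ for $m=1,2,3,\dots$ (Theorem 9).

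Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 states the results, Section 5 works out two examples, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Background

Let $A\in\{0,1\}$ be the protected attribute, with both values having positive probability. Let $X=(X_1,\dots,X_n)$, $n\ge2$, be the features in causal order. Each feature is either continuous or *ordinal*, meaning that it takes finitely many real values. A structural causal model (SCM) consists of Borel equations
$$X_i=f_i(U_i,X_{<i},A),\qquad i=1,\dots,n,$$
and a joint law for $A$ and the noise $U=(U_1,\dots,U_n)$. Dependence among the $U_i$ represents hidden confounding. We write $X^a$ for the solution of the equations when $A$ is set to $a$.

**Definition 1 (Admissible SCM)** *An SCM is* admissible *for an observed law of $(A,X)$ if it induces that law and satisfies the following conditions.*

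1. *$U$ is independent of $A$, and each $U_i$ is real-valued and absolutely continuous.*
2. *If $X_i$ is continuous, then $f_i$ is continuous and strictly increasing in $U_i$.*
3. *If $X_i$ is ordinal, then $f_i$ is nondecreasing in $U_i$.*

Up to the signs of the noise terms, these are Assumptions 6 and 7 of Braun et al. (2026a), with strictness dropped only where the data rule it out. In an admissible SCM, $X^a$ has the observed law of $X$ given $A=a$. Only the coupling of $X^0$ and $X^1$ is in question.

**Definition 2 (Unfairness)** *A* predictor *is a Borel function $g(x,a)$ with values in $[0,1]$. Its unfairness in an SCM $\mathcal M$ and its worst-case unfairness are*
$$\mathrm{UF}_{\mathcal M}(g)=\mathbb E\big(g(X^0,0)-g(X^1,1)\big)^2,\qquad \overline{\mathrm{UF}}(g)=\sup_{\mathcal M\text{ admissible}}\mathrm{UF}_{\mathcal M}(g).$$

Up to the factor $2P(A=0)P(A=1)$, $\mathrm{UF}_{\mathcal M}$ is the population version of the score used by Braun et al. (2026a). It vanishes exactly when $g$ is counterfactually fair almost surely. For a binary classifier it is the probability that the decision is reversed.

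**Conditional Ranks** The conditional rank of a continuous feature $X_i$ is its conditional distribution function given $(X_{<i},A)$, evaluated at $X_i$. If the noise terms are independent, intervening on $A$ leaves this rank unchanged. If all features are continuous, Theorem 8 of Braun et al. (2026a) gives the same conclusion in every admissible SCM.

**Comonotone Couplings** Two random variables are *comonotone* if they are nondecreasing functions of one real random variable. They are then distributed as $(q_0(T),q_1(T))$, where $q_0,q_1$ are their quantile functions and $T$ is uniform on $(0,1)$. This coupling minimizes the mean squared difference. The minimum is the squared Wasserstein distance $d_W^2=\|q_0-q_1\|^2_{L^2(0,1)}$ (Santambrogio, 2015, Chapter 2). In every admissible SCM, $X_1^0$ and $X_1^1$ are comonotone.

## 3. Related Work

The closest work is Braun et al. (2026a). Other identification results cover bijective mechanisms (Nasr-Esfahany et al., 2023), triangular monotone models (Chen and Du, 2025), and invertible non-monotone triangular models (Tan et al., 2026). Braun et al. (2026b) describe all counterfactual maps compatible with the data when the outcome functions are diffeomorphisms. These results rely on invertibility, which rounding removes.

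For discrete variables, Plečko and Meinshausen (2020) use randomized quantile preservation, and Sinnott et al. (2026) use threshold mechanisms for ordinal nodes. Both assume independent noise terms. Sick and Dürr (2025) point out that an ordinal observation does not determine its own noise. That ambiguity shrinks with the grid. The one we study concerns the *later* features and does not shrink. It also differs from the discontinuity of the rank-preserving, or Knothe–Rosenblatt, coupling under weak convergence (see Beiglböck et al., 2023). In our setting the Knothe–Rosenblatt couplings of the rounded laws do converge.

Russell et al. (2017) proposed fairness across several causal models. Wu et al. (2019) bound counterfactual unfairness when it is not identified, and Kilbertus et al. (2020) compute its sensitivity to confounding in additive noise models. Nilforoshan et al. (2022) and Fawkes and Evans (2023) give settings in which exact counterfactual constraints leave only trivial predictors. Our results keep monotonicity, are quantitative, and apply arbitrarily close to models with a full set of fair features.

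Three classical ideas enter the proofs. The overlaps of Section 4.2 are principal strata (Frangakis and Rubin, 2002). The bounds on the law within a single overlap are the trimming bounds of Horowitz and Manski (1995) and Lee (2009). Lemma 13 adapts Poincaré's method of arbitrary functions (see Engel, 1992) and Weyl's equidistribution criterion.

## 4. Counterfactual Fairness under Hidden Confounding and Rounding

### 4.1. Counterfactual Fairness when All Features are Rounded

Let $P_0,P_1$ be the laws on $\mathbb R^n$ of the unrounded features in the two groups.

**Assumption 3 (Regularity)** *For each $a$ and $i$, the first $i$ coordinates have a positive continuous density $p_{a,i}$ on $\mathbb R^i$ under $P_a$.*

Let $Q_{a,i}(\cdot\mid x_{<i})$ be the conditional quantile function of coordinate $i$. Define $Q_a:(0,1)^n\to\mathbb R^n$ by the recursion $x_i=Q_{a,i}(v_i\mid x_{<i})$. Let $V,V'$ be independent and uniform on $(0,1)^n$. The *rank-preserving coupling* is $(Q_0(V),Q_1(V))$. The *redrawn coupling* is
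$$(\xi^0,\xi^1)=\big(Q_0(V_1,V_2,\dots,V_n),\ Q_1(V_1,V_2',\dots,V_n')\big).$$
Under the latter, an individual's counterfactual is a random member of the other group with the same rank in the first feature.

**Assumption 4 (Irrationality)** *For $1\le i<n$, the ratio $p_{0,i}(\xi^0_{\le i})/p_{1,i}(\xi^1_{\le i})$ is almost surely irrational.*

If the $p_{a,i}$ are real analytic, Assumption 4 holds unless the map $Q_{1,1}\circ Q_{0,1}^{-1}$ is affine with rational slope. For $i=1$, the ratio is the derivative of this map, and a nonconstant analytic function of one variable has countable level sets. For $i\ge2$, condition on $\xi^1$ and $\xi^0_{<i}$. Then $\xi_i^0$ has a density, and the ratio is a nonconstant analytic function of it.

For Gaussians, the assumption therefore says that the two standard deviations of the first feature have an irrational ratio. Section 5.1 treats equal standard deviations. Some condition is needed: if $P_0=P_1$, comonotonicity gives $X^0=X^1$ in every admissible SCM, by induction on the features.

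Let $\Lambda_k=\{-k,-k+1/k,\dots,k\}$. Let $r_k(x)$ be the largest point of $\Lambda_k$ not exceeding $x$, or $-k$ if there is none. At *resolution $k$*, the observed law in group $a$ is the image of $P_a$ under coordinatewise rounding by $r_k$.

**Theorem 5** *Under Assumptions 3 and 4, there are SCMs $\mathcal M_k^{\mathrm{ind}}$ and $\mathcal M_k^{\mathrm{one}}$, both admissible at resolution $k$, such that as $k\to\infty$:*

*(i) $\mathcal M_k^{\mathrm{ind}}$ has independent noise terms, and its pair $(X^0,X^1)$ converges in law to the rank-preserving coupling;*

*(ii) $\mathcal M_k^{\mathrm{one}}$ has $U_1=\dots=U_n$ uniform on $(0,1)$, and its pair $(X^0,X^1)$ converges in law to the redrawn coupling.*

The noise in (ii) can also be given a joint density, depending on $k$, without changing the counterfactuals (Appendix A.1).

A predictor might try to escape Theorem 5 by adapting to the grid. The next result rules this out. For a predictor $g$, put
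$$\bar g(x_1,a)=\mathbb E[g(X,A)\mid X_1=x_1,A=a],\qquad R(g)=\sum_{a=0}^1\mathbb E\big[(g-\bar g)^2\mid A=a\big].$$
Thus $R(g)$ measures how much $g$ uses $X_2,\dots,X_n$. The unfairness of $\bar g$ is the same in all admissible SCMs, and we denote it by $\mathrm{UF}(\bar g)$.

**Theorem 6** *Under Assumptions 3 and 4, there is a sequence $\varepsilon_k\to0$, depending only on $P_0$ and $P_1$, such that every predictor at resolution $k$ satisfies*
$$\Big(\frac{R(g)}{7n}\Big)^3-\varepsilon_k\ \le\ \overline{\mathrm{UF}}(g)\ \le\ \Big(\sqrt{\mathrm{UF}(\bar g)}+\sqrt{2R(g)}\Big)^2 .$$
*For any sequence of predictors $g^{(k)}$ at resolution $k$,*
$$\overline{\mathrm{UF}}(g^{(k)})\to0\quad\Longleftrightarrow\quad R(g^{(k)})\to0\ \text{ and }\ \mathrm{UF}(\bar g^{(k)})\to0.\tag{1}$$

**The Cost in Accuracy** Let the target $Y$ be the conditional rank of the last unrounded feature. Without rounding, $Y$ itself is a predictor with no error that is fair in every admissible SCM. Since $Y$ is independent of $(X_1,A)$, any sequence with $\overline{\mathrm{UF}}(g^{(k)})\to0$ has mean squared error at least $\operatorname{Var}(Y)-o(1)$, by (1). Arbitrarily fine rounding thus takes the best attainable accuracy from perfect to that of a constant.

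### 4.2. Counterfactual Fairness when One Feature is Ordinal

Suppose now that $X_1$ is ordinal and that, given $(X_1,A)$, the other features have a positive density on $\mathbb R^{n-1}$. Only the first equation then departs from strict monotonicity.

For each $a$, cut $(0,1)$ into consecutive open intervals of lengths $P(X_1=x\mid A=a)$, in increasing order of $x$. We call these intervals *cells* and label them $c=(x,a)$. An *overlap* $e$ is a nonempty intersection of a cell $c_0(e)$ of group 0 with a cell $c_1(e)$ of group 1. In every admissible SCM, the values of $(X_1^0,X_1^1)$ correspond to the overlaps, and their probabilities are the lengths $|e|$. Put
$$\alpha_e=|e|/|c_0(e)|,\qquad\beta_e=|e|/|c_1(e)|.$$

Let $\nu=(\nu_c)$ assign a law on $[0,1]$ to each cell. A *splitting* of $\nu$ is a family of laws $\mu_{e,c}$, for $e\subseteq c$, with $\sum_{e\subseteq c}|e|\,\mu_{e,c}=|c|\,\nu_c$ for every $c$. Define
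$$\Gamma(\nu)=\sup_{\text{splittings}}\ \sum_e|e|\ d_W^2\big(\mu_{e,c_0(e)},\mu_{e,c_1(e)}\big).$$

**Theorem 7** *In this setting, every predictor whose output has law $\nu_c$ given $(X_1,A)=c$, for all $c$, satisfies $\overline{\mathrm{UF}}(g)\ge\Gamma(\nu)$. Equality holds for the predictor that applies the quantile function of $\nu_c$ to the conditional rank of $X_2$.*

**Corollary 8** *In the same setting, the following statements hold.*

*(i) Suppose that $X_1$ is not constant in at least one group, and that its two distribution functions share no value in $(0,1)$. Then only almost surely constant predictors are fair in every admissible SCM.*

*(ii) Suppose that $X_1$ is distributed in group $a$ as $\lfloor kT+a/2\rfloor$, with $T$ uniform on $(0,1)$. Every binary classifier that accepts a fraction $s\le1/2$ of each cell satisfies*
$$2s\Big(1-\frac1{2k}\Big)\le\overline{\mathrm{UF}}(g)\le2s .$$

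For $s=1/2$, the worst case reverses all but at most a fraction $1/(2k)$ of the decisions. This includes classifiers that are exactly fair in every unconfounded admissible SCM. The lower bound grows as the grid is refined.

### 4.3. How Far Conditional Ranks can be Reversed

Let $X_1,\dots,X_m$ be ordinal, and let $X_{m+1}$ have a positive conditional density on $\mathbb R$. Write $V^a$ for the conditional rank of $X^a_{m+1}$ given $X^a_{\le m}$ in group $a$, and put
$$\rho_{\min}=\inf_{\mathcal M\text{ admissible}}\operatorname{Corr}(V^0,V^1).$$
Without confounding, or without ordinal features, the correlation is 1.

**Theorem 9** *(i) For $m=1$ and any law of $X_1$ in the two groups,*
$$\rho_{\min}=\sum_e|e|\,\big(\alpha_e\beta_e-3(1-\alpha_e)(1-\beta_e)\big).$$

*(ii) Suppose that, in group $a$, the features $X_1,\dots,X_m$ are independent copies of $\lfloor kT+a/2\rfloor$, with $T$ uniform on $(0,1)$. Then*
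$$-1+2\cdot4^{-m}\ \le\ \rho_{\min}\ \le\ -1+2\cdot4^{-m}+\frac{6m}{k}.$$

The proof of (i) shows that the infimum is approached as $U_2$ becomes equal to $U_1$. Hence, under Assumptions 3 and 4 with only the first feature rounded, $\rho_{\min}\to0$ by Lemma 13. In this sense, the redraw in Theorem 5 is the worst case for the second feature. Part (ii) shows that, after a few ordinal features, increasing equations can reverse the ranking almost perfectly.

## 5. Examples

### 5.1. A Gaussian Shift

The common equation $X_1=U_1+bA$ violates Assumption 4. For Gaussian data, this only delays the redraw by one feature, provided the two grids do not line up.

**Proposition 10** *Let $P_0,P_1$ be nondegenerate Gaussians whose first coordinates have equal variances and means $0$ and $b$. Let $k\to\infty$ along a sequence with $kb\bmod1\to\gamma\in(0,1)$. Then $(X^0,X^1)$ in $\mathcal M_k^{\mathrm{one}}$ converges in law to*
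$$\big(Q_0(V),\ Q_1(V_1,\ (V_2+\gamma)\bmod1,\ V_3',\dots,V_n')\big),$$
*and (1) holds along this sequence.*

### 5.2. A Linear Chain

The failure also occurs when only neighbouring noise terms are dependent and all equations after the first are linear. In the following model, neither the noise law nor those equations depend on the resolution.

Let $k$ be odd. Let $U_1$ be uniform on $(0,1)$ and $W_2,\dots,W_n$ standard normal, all independent. Set $U_2=U_1+W_2$ and $U_i=W_i-2W_{i-1}$ for $i\ge3$. Let $\mathcal M$ have the equations
$$X_1=\frac{\lfloor k(U_1+A/2)\rfloor}{k},\qquad X_2=U_2-X_1+\frac A2,\qquad X_i=U_i+2X_{i-1}\quad(i\ge3).$$

**Proposition 11** *The classifier $g=\mathbf 1\{X_n>2^{n-3}/k\}$ has $\mathrm{UF}_{\mathcal M}(g)\ge1-k\,2^{3-n}$. Its unfairness is at most $1/k$ in an admissible SCM with the same observed law and independent noise terms.*

**Proof** Let $\Theta^a$ be the fractional part of $k(U_1+a/2)$. It is uniform, and almost surely exactly one of $\Theta^0,\Theta^1$ exceeds $1/2$. By induction, $X_i^a=W_i+2^{i-2}\Theta^a/k$ for $i\ge2$. With $L=2^{n-2}/k$, the decision in world $a$ is $\mathbf 1\{\Theta^a+W_n/L>1/2\}$. This differs from $\mathbf 1\{\Theta^a>1/2\}$ with probability at most $\mathbb E|W_n|/L\le1/L$. Hence $\mathrm{UF}_{\mathcal M}(g)\ge1-2/L$.

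Given $X_1^a$, the variable $\Theta^a$ is uniform, except in the two extreme cells of group 1, whose total mass is $1/k$. All other cells therefore have the same conditional law of $(X_2,\dots,X_n)$. Generate these features from independent noise terms through their conditional quantile functions. They then agree in both worlds outside the two extreme cells. ■

Thus $n\ge2\log_2k+3$ features suffice to separate unfairness at most $1/k$ from unfairness at least $1-1/k$.

## 6. Conclusion

Strict monotonicity in Theorem 8 of Braun et al. (2026a) cannot be weakened to monotonicity, and no error term that vanishes with the rounding width repairs the statement. Under Assumptions 3 and 4, a guarantee against arbitrary hidden confounding allows all $n$ conditional ranks for exact features. For rounded features, it asymptotically allows only the first.

These are worst-case results. Our confounders carry information about an individual's position within a rounding cell, and we do not claim that weak confounding is harmful at fine resolution. A guarantee for rounded data needs some restriction beyond monotonicity and the causal ordering, for example a limit on that information. The exponent and constant in the lower bound of Theorem 6 are not claimed to be optimal.

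## References

M. Beiglböck, G. Pammer, and A. Posch. The Knothe–Rosenblatt distance and its induced topology. arXiv:2312.16515, 2023.

M. Braun, J. M. Peña, and A. Daoud. Counterfactual fairness under hidden confounding. 2026a.

M. Braun, A. Daoud, and J. M. Peña. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026b.

Y. Chen and D. Du. Exogenous isomorphism for counterfactual identifiability. In *ICML*, 2025.

E. Engel. *A Road to Randomness in Physical Systems*. Springer, 1992.

J. Fawkes and R. J. Evans. Results on counterfactual invariance. arXiv:2307.08519, 2023.

C. E. Frangakis and D. B. Rubin. Principal stratification in causal inference. *Biometrics*, 58(1), 2002.

J. L. Horowitz and C. F. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 63(2), 1995.

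N. Kilbertus, P. J. Ball, M. J. Kusner, A. Weller, and R. Silva. The sensitivity of counterfactual fairness to unmeasured confounding. In *UAI*, PMLR 115, 2020.

M. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual fairness. In *NeurIPS*, 2017.

D. S. Lee. Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies*, 76(3), 2009.

A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. In *ICML*, 2023.

H. Nilforoshan, J. Gaebler, R. Shroff, and S. Goel. Causal conceptions of fairness and their consequences. In *ICML*, 2022.

D. Plečko and N. Meinshausen. Fair data adaptation with quantile preservation. *Journal of Machine Learning Research*, 21, 2020.

C. Russell, M. Kusner, J. Loftus, and R. Silva. When worlds collide: Integrating different counterfactual assumptions in fairness. In *NeurIPS*, 2017.

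F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

B. Sick and O. Dürr. Interpretable neural causal models with TRAM-DAGs. arXiv:2503.16206, 2025.

J. Sinnott, A.-H. Karimi, and M. Kohandel. TACC: Type-aware counterfactual couplings for discrete outcomes in Gaussian-process causal models. arXiv:2610.08689, 2026.

P. Tan, J. Chen, and D. Du. Counterfactual identifiability beyond global monotonicity: Non-monotone triangular structural causal models. arXiv:2605.04413, 2026.

Y. Wu, L. Zhang, and X. Wu. Counterfactual fairness: Unidentification, bound and algorithm. In *IJCAI*, 2019.

## Appendix A. Technical Proofs

Throughout, $H$ is uniform on $(0,1)$, all noise is independent of $A$, and $\Phi$ is the standard normal distribution function. We write $o_P(1)$ for a term that tends to zero in probability as $k\to\infty$. Null sets, such as the endpoints of cells, are ignored.

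### A.1. The Two Models and their Limits

Assumption 3 is in force in this subsection. For $z\in\Lambda_k^{i-1}$, let $Q^k_{a,i}(\cdot\mid z)$ be the quantile function under $P_a$ of the unrounded coordinate $i$, given that the earlier coordinates round to $z$. Extend it by $-\infty$ on $(-\infty,0]$ and by $+\infty$ on $[1,\infty)$, and set $r_k(\pm\infty)=\pm k$.

By Scheffé's lemma, the conditional distribution functions of $P_a$ are jointly continuous. They are strictly increasing, so $Q_{a,i}$ is jointly continuous as well. The $v$-quantile of a mixture lies between the infimum and the supremum of the $v$-quantiles of its components. Hence
$$r_k\big(Q^k_{a,i}(v\mid z)\big)-Q_{a,i}(v\mid z)\to0\tag{2}$$
uniformly for $(v,z)$ in a compact subset of $(0,1)\times\mathbb R^{i-1}$, with $z$ on the grid.

**SCM $\mathcal M_k^{\mathrm{ind}}$** Take independent uniform $U_i$ and
$$X_i=r_k\big(Q^k_{A,i}(U_i\mid X_{<i})\big).\tag{3}$$
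This SCM is admissible. By (2) and induction on $i$, $X^a\to Q_a(U)$ almost surely. This proves Theorem 5(i).

**SCM $\mathcal M_k^{\mathrm{one}}$** Order $\Lambda_k^i$ lexicographically. Cut $(0,1)$ into consecutive intervals $I_a(z)$, $z\in\Lambda_k^i$, whose lengths are the observed probabilities $P(X_{\le i}=z\mid A=a)$. For $i=0$ the only interval is $(0,1)$. The intervals $I_a(z,x)$, $x\in\Lambda_k$, subdivide $I_a(z)$ in increasing order of $x$. Put
$$\theta_a(u,z)=\frac{u-\inf I_a(z)}{|I_a(z)|}.$$
Take $U_1=\dots=U_n=H$ and
$$X_i=r_k\Big(Q^k_{A,i}\big(\theta_A(U_i,X_{<i})\mid X_{<i}\big)\Big).\tag{4}$$
Each equation is nondecreasing in $U_i$. By induction, $X^a_{\le i}=z$ exactly when $H\in I_a(z)$, so the SCM is admissible.

To obtain noise with a joint density, draw the $U_i$ independently and uniformly from the interval $I_0(z)\cap I_1(z')$, with $z,z'\in\Lambda_k^n$, that contains $H$. The same induction shows that $X^0$ and $X^1$ are unchanged.

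In $\mathcal M_k^{\mathrm{one}}$, let $\Theta_i^a=\theta_a(H,X^a_{\le i})$. This variable is uniform and independent of $X^a_{\le i}$. The laws of $X^a$ are tight in $k$, so (2) gives
$$X^a_{i+1}=Q_{a,i+1}(\Theta_i^a\mid X^a_{\le i})+o_P(1).\tag{5}$$

**Lemma 12** *Fix $a$, $i\ge1$ and $t\ge0$. Mark with a star the variables computed from $H^*=(H+tk^{-i})\bmod1$ in place of $H$. Then*
$$X^{a*}_{\le i}=X^a_{\le i}+o_P(1),\qquad \Theta_i^{a*}=\Theta_i^a+\frac{t}{p_{a,i}(X^a_{\le i})}+o_P(1)\pmod 1.$$

**Proof** By tightness, it suffices to consider $z=X^a_{\le i}$ in a fixed compact set $K$. Choose an integer $J>2+t/\min_Kp_{a,i}$. For $0\le j\le J$, let $z^{(j)}$ be $z$ with its last coordinate increased by $j/k$. For large $k$, the intervals $I_a(z^{(j)})$ are adjacent. Each has length $k^{-i}(p_{a,i}(z)+o(1))$, uniformly in $z\in K$, so their union contains both $H$ and $H^*$.

On this union, consider the continuous piecewise linear function equal to $j+\theta_a(u,z^{(j)})$ for $u\in I_a(z^{(j)})$. Its slope is $k^i(1/p_{a,i}(z)+o(1))$, so it increases by $t/p_{a,i}(z)+o(1)$ between $H$ and $H^*$. This gives the second claim. The first holds because $|X^{a*}_{\le i}-z|\le J/k$. ■

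**Lemma 13** *Suppose that, along a sequence $k\to\infty$, the pair $(X^0_{\le i},X^1_{\le i})$ converges in law to $(\zeta^0,\zeta^1)$, and that $p_{0,i}(\zeta^0)/p_{1,i}(\zeta^1)$ is almost surely irrational. Then, jointly with this pair, $(\Theta_i^0,\Theta_i^1)$ converges in law to two uniform variables that are independent of each other and of $(\zeta^0,\zeta^1)$.*

**Proof** Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$. Fix a Lipschitz function $\varphi$ with $|\varphi|\le1$ and integers $(l_0,l_1)\ne(0,0)$. Put
$$\Psi_k=\varphi(X^0_{\le i},X^1_{\le i})\,\chi(l_0\Theta_i^0+l_1\Theta_i^1),\qquad \omega_k=\frac{l_0}{p_{0,i}(X^0_{\le i})}+\frac{l_1}{p_{1,i}(X^1_{\le i})}.$$
Since $H^*$ has the same law as $H$, Lemma 12 gives, for each $t\ge0$,
$$\mathbb E\Psi_k=\mathbb E\big[\Psi_k\,\chi(t\omega_k)\big]+o(1).$$
Average this over $t\in[0,\tau]$, using dominated convergence for the error. We have $|\tau^{-1}\int_0^\tau\chi(t\omega)\,dt|\le\min\{1,1/(\tau|\omega|)\}$, and this bound is continuous in $\omega$. Therefore
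$$\limsup_k|\mathbb E\Psi_k|\le\mathbb E\min\Big\{1,\frac1{\tau|\omega|}\Big\},\qquad\text{where }\ \omega=\frac{l_0}{p_{0,i}(\zeta^0)}+\frac{l_1}{p_{1,i}(\zeta^1)}.$$
By hypothesis, $\omega\ne0$ almost surely. Letting $\tau\to\infty$ gives $\mathbb E\Psi_k\to0$.

The joint laws on $\mathbb R^{2i}\times(\mathbb R/\mathbb Z)^2$ are tight. These test functions, together with those for $l_0=l_1=0$, identify every subsequential limit as the claimed product law. That law gives no mass to the boundary of the unit square, so convergence also holds on $\mathbb R^{2i}\times[0,1]^2$. ■

**Proof of Theorem 5(ii)** We show by induction that $(X^0_{\le i},X^1_{\le i})$ converges in law to $(\xi^0_{\le i},\xi^1_{\le i})$. For $i=1$, this follows from $X_1^a=r_k(Q_{a,1}(H))$. If it holds for some $i<n$, Assumption 4 allows us to apply Lemma 13. Equation (5) and the continuous mapping theorem then give it for $i+1$. ■

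### A.2. Two Lemmas on Splittings

The definitions of cells, overlaps and $\Gamma$ apply to any two partitions of $(0,1)$ into finitely many intervals. In this subsection, $C_a$ is the cell of group $a$ that contains $H$, and $\Theta^a$ is the relative position of $H$ in $C_a$.

Call a Borel map $F:\mathbb R^d\to\mathbb R^d$ *triangular* if its $j$th component depends only on $z_1,\dots,z_j$ and is an increasing bijection of $\mathbb R$ in $z_j$. These maps form a group under composition. Any law with a positive density is carried to any other by such a map, the Knothe–Rosenblatt map. Indeed, composing the successive conditional distribution functions with $\Phi^{-1}$ carries each such law to the standard normal law. On null sets of conditioning values we use the identity.

**Lemma 14** *For each cell $c$, let $\lambda_c$ be a law on $\mathbb R^d$ with a positive density. Let $h_c:\mathbb R^d\to[0,1]$ be Borel, with law $\nu_c$ under $\lambda_c$. For every $\varepsilon>0$, there are an absolutely continuous random vector $Z$, defined jointly with $H$, and triangular maps $F_c$ such that $F_c(Z)$ has law $\lambda_c$ given $H\in c$, for every $c$, and*
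$$\mathbb E\big(h_{C_0}(F_{C_0}(Z))-h_{C_1}(F_{C_1}(Z))\big)^2\ge\Gamma(\nu)-\varepsilon .$$

**Proof** Choose a splitting with value greater than $\Gamma(\nu)-\varepsilon$. Replace each $\mu_{e,c}$ by $(1-\eta)\mu_{e,c}+\eta\nu_c$. This is again a splitting. For small $\eta>0$, its value still exceeds $\Gamma(\nu)-\varepsilon$, by continuity of $d_W$ for laws on $[0,1]$.

The density $w_{e,c}=d\mu_{e,c}/d\nu_c$ can now be taken with values in $[\eta,|c|/|e|]$. Define
$$\lambda_{e,c}(dx)=w_{e,c}(h_c(x))\,\lambda_c(dx).$$
This law has a positive density, and under it $h_c$ has law $\mu_{e,c}$. Moreover, $\sum_{e\subseteq c}|e|\lambda_{e,c}=|c|\lambda_c$. Let $K_e$ be a triangular map carrying $\lambda_{e,c_0(e)}$ to $\lambda_{e,c_1(e)}$.

The graph whose vertices are the cells and whose edges are the overlaps is a forest. Otherwise, take a cell with the smallest right endpoint on a cycle. Its two neighbours on the cycle would both contain the points just to the left of that endpoint. This is impossible, since they are distinct cells of the same group.

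Set $F_c$ to the identity at one root of each tree, and extend along the edges so that
$$F_{c_1(e)}=K_e\circ F_{c_0(e)}\quad\text{for every }e.$$
Given $H\in e$, draw a point from $\lambda_{e,c_0(e)}$ and let $Z$ be its image under $F_{c_0(e)}^{-1}$. Then $F_c(Z)$ has conditional law $\lambda_{e,c}$ for both cells $c$ containing $e$. Averaging over $e\subseteq c$ gives $\lambda_c$.

Given $H\in e$, the two values of $h$ have laws $\mu_{e,c_0(e)}$ and $\mu_{e,c_1(e)}$. Their mean squared difference is at least the squared Wasserstein distance of these laws. Summing over $e$ gives the inequality.

Finally, each $K_e$ is a bijection that carries one measure equivalent to Lebesgue measure to another. Hence $K_e$ and its inverse preserve Lebesgue null sets. The same holds for each $F_c$, so $Z$ is absolutely continuous. ■

**Lemma 15** *Let $\sigma_c^2$ be the variance of $\nu_c$, and let $\kappa_e=1-\min\{\alpha_e,\beta_e\}$. Then*
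$$50\,\Gamma(\nu)\ \ge\ \sum_e|e|\,\kappa_e^2\big(\sigma^2_{c_0(e)}+\sigma^2_{c_1(e)}\big)\ \ge\ \mathbb E\big[(\Theta^0-\Theta^1)^2(\sigma_{C_0}^2+\sigma_{C_1}^2)\big].$$

**Proof** Fix a cell $c$. Write $\nu_c=(\nu^++\nu^-)/2$, where $\nu^+$ is supported at or above a median $y$ and $\nu^-$ at or below it. For $|t|\le1$, let
$$\nu_c^t=\tfrac{1+t}{2}\,\nu^++\tfrac{1-t}{2}\,\nu^-.$$
If $Y\sim\nu_c^t$, then $\mathbb E(Y-y)_\pm^2$ is $1\pm t$ times its value under $\nu_c$. For real $u,v$, we have $(u-v)^2\ge(u_+-v_+)^2+(u_--v_-)^2$. Applying the reverse triangle inequality in $L^2$ to both terms gives
$$d_W^2(\nu_c^t,\nu_c^{-t})\ge\big(\sqrt{1+t}-\sqrt{1-t}\big)^2\int(x-y)^2\,d\nu_c(x)\ge t^2\sigma_c^2.\tag{6}$$

Take independent uniform signs $b_{e,c}\in\{-1,1\}$, and put
$$t_{e,c}=\frac12\Big(b_{e,c}-\sum_{e'\subseteq c}\frac{|e'|}{|c|}\,b_{e',c}\Big).$$
Then $|t_{e,c}|\le1$ and $\sum_{e\subseteq c}|e|t_{e,c}=0$, so $\mu_{e,c}=\nu_c^{t_{e,c}}$ is a random splitting. Each $t_{e,c}$ is symmetric, and $\mathbb Et_{e,c}^2\ge(1-|e|/|c|)^2/4$.

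Let $q_{e,c}\in L^2(0,1)$ be the quantile function of $\mu_{e,c}$, and let $\tilde q_{e,c}$ be that of $\nu_c^{-t_{e,c}}$. These two random functions have the same law. By (6),
$$\mathbb E\|q_{e,c}-\mathbb Eq_{e,c}\|^2\ge\tfrac14\,\mathbb E\|q_{e,c}-\tilde q_{e,c}\|^2\ge\tfrac1{16}\big(1-|e|/|c|\big)^2\sigma_c^2 .$$
The functions $q_{e,c_0(e)}$ and $q_{e,c_1(e)}$ are independent, so their expected squared distance is at least the sum of their variances. Abbreviating $\sigma_a=\sigma_{c_a(e)}$, we obtain
$$16\,\Gamma(\nu)\ge\sum_e|e|\big((1-\alpha_e)^2\sigma_0^2+(1-\beta_e)^2\sigma_1^2\big).\tag{7}$$
Since $d_W$ is at least the difference of the standard deviations, the splitting $\mu_{e,c}=\nu_c$ gives
$$\Gamma(\nu)\ge\sum_e|e|(\sigma_0-\sigma_1)^2.\tag{8}$$
If $\kappa_e=1-\alpha_e$, then $\kappa_e^2(\sigma_0^2+\sigma_1^2)\le3(1-\alpha_e)^2\sigma_0^2+2(\sigma_0-\sigma_1)^2$. The other case is symmetric. Adding three times (7) and twice (8) proves the first inequality.

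For the second, let $u$ be the relative position of $H$ in $e$. Then $\Theta^0\le1-\alpha_e+\alpha_eu$ and $\Theta^1\ge\beta_eu$. Hence
$$\Theta^0-\Theta^1\le(1-\alpha_e)(1-u)+(1-\beta_e)u\le\kappa_e.$$
By symmetry, $|\Theta^0-\Theta^1|\le\kappa_e$. ■

### A.3. Lower Bounds for All Predictors

**Proof of Theorem 6** Let $D_j=|\Theta_j^0-\Theta_j^1|$ in $\mathcal M_k^{\mathrm{one}}$, and set
$$\varepsilon_k=\max_{1\le j<n}\ \sup_{0\le t\le1}\big(P(D_j<t)-2t\big)_+ .$$
By Theorem 5(ii) and Lemma 13, $D_j$ converges in law to a variable with the continuous distribution function $2t-t^2$ on $[0,1]$. The distribution functions therefore converge uniformly, so $\varepsilon_k\to0$.

Given a predictor $g$, define
$$g_i(z,a)=\mathbb E[g\mid X_{\le i}=z,A=a],\qquad s_i=\sum_a\mathbb E\big[(g_i-g_{i-1})^2\mid A=a\big].$$
Martingale increments are orthogonal, so $R(g)=\sum_{i=2}^ns_i$. Choose $i\ge2$ with $s_i\ge R(g)/n$.

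Apply Lemma 14 with $d=1$ to the cells $c=I_a(z)$, $z\in\Lambda_k^{i-1}$. Take $\lambda_c$ to be the law with quantile function $Q^k_{a,i}(\cdot\mid z)$, and take $h_c(x)=g_i((z,r_k(x)),a)$. Build an SCM in three parts.

- For features $j<i$, use (4) with $U_j=H$.
- For feature $i$, set $U_i=Z$ and $X_i=r_k(F_c(U_i))$, where $c=I_A(X_{<i})$.
- For features $j>i$, use (3) with fresh independent uniform noise.

All equations are nondecreasing in their noise. In each group, each feature has the observed conditional law given the earlier ones. The SCM is therefore admissible.

The last noise terms are independent of $(H,Z)$, so
$$\mathbb E[g(X^a,a)\mid H,Z]=g_i(X^a_{\le i},a)=h_{C_a}(F_{C_a}(Z)).$$
Jensen's inequality and Lemma 14, with $\varepsilon\to0$, give $\overline{\mathrm{UF}}(g)\ge\Gamma(\nu)$.

The variable $S=\sigma_{C_0}^2+\sigma_{C_1}^2$ lies in $[0,1/2]$ and has mean $s_i$. By Lemma 15, for every $t\in[0,1]$,
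$$50\,\overline{\mathrm{UF}}(g)\ge\mathbb E[D_{i-1}^2S]\ge t^2\big(s_i-\tfrac12P(D_{i-1}<t)\big).\tag{9}$$
Taking $t=2s_i/3$ gives
$$\overline{\mathrm{UF}}(g)\ge\frac{4s_i^3}{1350}-\varepsilon_k\ge\Big(\frac{s_i}{7}\Big)^3-\varepsilon_k,$$
which proves the lower bound.

In every admissible SCM, the triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathrm{UF}_{\mathcal M}(g)}-\sqrt{\mathrm{UF}(\bar g)}\big|\le\sqrt{2R(g)}.\tag{10}$$
This proves the upper bound. Together with the lower bound, it also proves (1). ■

**Proof of Proposition 10** By continuity and positivity of $p_{a,1}$, we have $\Theta_1^a=kQ_{a,1}(H)+o_P(1)$ modulo 1. Since $Q_{1,1}=Q_{0,1}+b$, it follows that $\Theta_1^1=\Theta_1^0+\gamma+o_P(1)$ modulo 1. Also, $\Theta_1^0$ is uniform and independent of $X_1^0$, and $X_1^1=X_1^0+b+o_P(1)$. Equation (5) gives the claimed limit for the first two features.

Under this limit, the density ratio at level 2 is a constant times
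$$\psi(V_2)\big/\psi\big((V_2+\gamma)\bmod1\big),\qquad\psi=\Phi'\circ\Phi^{-1}.$$
This function of $V_2$ is positive and analytic on $(0,1-\gamma)$ and on $(1-\gamma,1)$. It is nonconstant on both intervals, because it tends to zero at 0 and at 1. The ratio is therefore almost surely irrational. At levels $i\ge3$, irrationality follows from the argument after Assumption 4. The induction with Lemma 13 and (5) can thus proceed from $i=2$.

Inequalities (9) and (10) did not use Assumption 4. For fixed $0<t<\min\{\gamma,1-\gamma\}$, we now have $\limsup_kP(D_j<t)\le2t$ for all $j<n$. Suppose that $R(g^{(k)})\ge r>0$ along a subsequence, and choose such a $t$ below $r/n$. Then (9) bounds $\overline{\mathrm{UF}}(g^{(k)})$ away from zero along that subsequence. With (10), this proves (1). ■

**Proof of Theorem 7** Apply Lemma 14 with $d=n-1$. For $c=(x_1,a)$, let $\lambda_c$ be the observed conditional law of $(X_2,\dots,X_n)$, and let $h_c=g((x_1,\cdot),a)$. Set $U_1=H$, generate $X_1$ by its quantile function in each group, and put
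$$(U_2,\dots,U_n)=Z,\qquad(X_2,\dots,X_n)=F_{(X_1,A)}(Z).$$
Since $F_c$ is triangular, $U_2,\dots,U_{j-1}$ can be recovered from $(X_{<j},A)$. Substituting them gives an equation $X_j=f_j(U_j,X_{<j},A)$ that is continuous and strictly increasing in $U_j$. The SCM is admissible, so $\overline{\mathrm{UF}}(g)\ge\Gamma(\nu)$.

Now take the predictor named in the theorem and any admissible SCM. The conditional laws of its two outputs given the overlap form a splitting of $\nu$. Given the overlap, both outputs are nondecreasing functions of $U_2$. Their mean squared difference therefore equals the squared Wasserstein distance of their laws. Hence the unfairness is at most $\Gamma(\nu)$. ■

**Proof of Corollary 8** (i) No interval is a cell of both groups, so $\kappa_e>0$ for every $e$. If $\overline{\mathrm{UF}}(g)=0$, then $\Gamma(\nu)=0$, and Lemma 15 shows that every $\nu_c$ is a point mass. The splitting $\mu_{e,c}=\nu_c$ shows that overlapping cells have the same point mass. The partitions have no common interior endpoint, so consecutive overlaps share a cell. All the point masses are therefore equal.

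(ii) The overlaps are $e_j=(j/(2k),(j+1)/(2k))$, $0\le j<2k$. Split the Bernoulli laws as follows. In group 0, use acceptance rate $2s$ for even $j$ and $0$ for odd $j$. In group 1, use rate $0$ for even $j$ and $2s$ for odd $j$, except that the two end overlaps keep rate $s$.

The squared Wasserstein distance between Bernoulli laws is the absolute difference of their rates. This splitting therefore has value $2s(1-1/k)+s/k$, which is the claimed lower bound. The upper bound holds because a reversed decision requires acceptance in one of the two worlds. ■

### A.4. The Sharp Rank Correlation

**Proof of Theorem 9** *Lower bounds.* Condition on a value of $(X^0_{\le m},X^1_{\le m})$ that has probability $w>0$. Let $w/\alpha$ and $w/\beta$ be the marginal probabilities of its two components. The rank $V^a$ is uniform given $X^a_{\le m}$. Under our conditioning, $V^0$ therefore has density at most $1/\alpha$, and $V^1$ has density at most $1/\beta$.

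Both ranks are increasing functions of $U_{m+1}$, so they are distributed as $(q_0(T),q_1(T))$ with $T$ uniform. The density bounds imply that $q_0(t)-\alpha t$ and $q_1(t)-\beta t$ are nondecreasing, with values in $[0,1-\alpha]$ and $[0,1-\beta]$ respectively. Nondecreasing functions of $T$ have nonnegative covariance. Thus, conditionally,
$$\operatorname{Cov}(V^0,V^1)\ge\frac{\alpha\beta}{12},\qquad\operatorname{Var}(V^0+V^1)\ge\frac{(\alpha+\beta)^2}{12},\tag{11}$$
and the two means are within $(1-\alpha)/2$ and $(1-\beta)/2$ of $1/2$.

For (i), it follows that
$$12\,\mathbb E\big[(V^0-\tfrac12)(V^1-\tfrac12)\mid e\big]\ge\alpha_e\beta_e-3(1-\alpha_e)(1-\beta_e).\tag{12}$$
Averaging over the overlaps gives the lower bound.

For (ii), fix the values of $(X^0_{<j},X^1_{<j})$. The pair $(X_j^0,X_j^1)$ is then a coordinatewise nondecreasing function of $U_j$ with values in $\{0,\dots,k-1\}\times\{0,\dots,k\}$. It takes at most $2k$ values. Hence $(X^0_{\le m},X^1_{\le m})$ takes $N\le(2k)^m$ values, say with probabilities $w_1,\dots,w_N$.

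Each value of $X^a_{\le m}$ has probability at most $k^{-m}$, so $\alpha,\beta\ge k^mw_l$ for the $l$th pair. By (11) and convexity,
$$\frac{1+\operatorname{Corr}(V^0,V^1)}6=\mathbb E(V^0+V^1-1)^2\ge\frac{k^{2m}}3\sum_{l=1}^Nw_l^3\ge\frac{k^{2m}}{3N^2}\ge\frac{4^{-m}}3.$$

*Upper bounds.* Fix admissible equations and noise for the ordinal features. Let $Z$ be any absolutely continuous real variable defined jointly with that noise. For $c=(z,a)$, let $G_c$ be the distribution function of $Z$ given $X^a_{\le m}=z$.

Let $U_{m+1}$ equal $Z$ with probability $1-\eta$, and an independent standard normal variable otherwise, the choice being independent of everything else. Its conditional distribution function is $(1-\eta)G_c+\eta\Phi$, an increasing bijection from $\mathbb R$ to $(0,1)$. Composing this with the observed conditional quantile function of $X_{m+1}$ gives an admissible equation. As $\eta\to0$, the rank $V^a$ converges in probability to $G_{(X^a_{\le m},a)}(Z)$. It suffices to compute the correlation of these limiting ranks, which we again call $V^a$.

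For (i), take $Z=U_1=H$. Then $V^a$ is the relative position of $H$ in its cell of group $a$. On an overlap $e$, the covariance is $\alpha_e\beta_e/12$. If $\alpha_e=1$ or $\beta_e=1$, one conditional mean is $1/2$. Otherwise $e$ is the right end of one cell and the left end of the other. The two means then deviate from $1/2$ in opposite directions, by $(1-\alpha_e)/2$ and $(1-\beta_e)/2$. In both cases, (12) is an equality.

For (ii), take independent uniform $U_1,\dots,U_m,T$ and set $X_j=\lfloor kU_j+A/2\rfloor$. Let $N_j=\lfloor2kU_j\rfloor$ and $B_j=N_j\bmod2$, so that
$$N_j=2X_j^0+B_j=2X_j^1-B_j.$$
Take $Z=\sum_{j=1}^m2^{-j}N_j+2^{-m}T$.

Given $X^0_{\le m}$, the $B_j$ are independent fair bits. The same holds given $X^1_{\le m}$, unless one of its coordinates is $0$ or $k$, an event of probability at most $m/k$. Outside this event, $Z$ is conditionally uniform on an interval of length 1 in each world, and
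$$V^0=\sum_{j=1}^m2^{-j}B_j+2^{-m}T,\qquad V^1=\sum_{j=1}^m2^{-j}(1-B_j)+2^{-m}T.$$
Then $V^0+V^1-1=2^{-m}(2T-1)$. On the exceptional event, $|V^0+V^1-1|\le1$. Therefore
$$\frac{1+\operatorname{Corr}(V^0,V^1)}6\le\frac{4^{-m}}3+\frac mk,$$
which is the claimed upper bound. ■
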